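\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\let\Pr\relax
\DeclareMathOperator*{\Pr}{\mathbb{P}}
\newcommand{\ld}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Asymptotically Optimal Density Estimation\\ via Stop-and-Go Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ants judge how crowded their surroundings are by how often they run into each other. Musco, Su and Lynch modeled this behavior with anonymous agents that start at uniformly random nodes of a two-dimensional torus, move in synchronous rounds, and sense only collisions. They showed that a random walker estimates the density $d$ to within a factor $1\pm\epsilon$ in about $1/(d\epsilon^2)$ rounds, close to the cost of independent sampling. They asked whether cooperation or richer information could help.

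We determine the asymptotic complexity of this problem, including its leading constant. Fix $d\le 1$ and a failure probability $\delta$, and let $\epsilon\to0$ on a torus with $\omega(1/\epsilon^2)$ nodes. Then
$$(1+o(1))\,\frac{\Phi^{-1}(1-\delta/2)}{\epsilon\sqrt{2d}}$$
rounds are necessary and sufficient, where $\Phi$ is the standard normal distribution function. This is quadratically faster than independent sampling. Our agents have memory and private coins, but they cannot send messages or steer. They only decide \emph{when} to take the next step of a simple random walk. The lower bound holds even for agents that steer, know their coordinates, and exchange unlimited messages when they meet.

On any connected regular graph with $A$ nodes, polylogarithmic degree and constant density, the same kind of agent needs only $\mathrm{polylog}(A)$ times the radius at which all balls hold $1/\epsilon^2$ nodes, provided $1/\epsilon^2\le A/\mathrm{polylog}(A)$. On vertex-transitive graphs this is optimal up to the polylogarithmic factor.
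\end{abstract}

\section{Introduction}\label{sec:intro}

Several collective decisions of an ant colony depend on population density. Scouts commit to a new nest once it is crowded enough \cite{Pra05}, and workers change tasks according to how many nestmates they find doing other work \cite{Gor99}. No ant can see the whole population. Each one relies on its own encounters.

Musco, Su and Lynch \cite{MSL17} made this into an algorithmic problem. Anonymous agents are scattered at density $d$ on a large two-dimensional torus. In each round an agent may move to a neighboring node, and it then learns how many others share its node. It wants a $(1\pm\epsilon)$ estimate of $d$ with probability $1-\delta$. Sampling nodes independently would take $O(\log(1/\delta)/(d\epsilon^2))$ rounds. The main theorem of \cite{MSL17} is that the encounter rate of a simple random walk loses only logarithmic factors against this benchmark, and an appendix removes those factors for agents that steer. We know of no algorithm for the problem that beats the benchmark.

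\subsection{Cooperation on the Grid}

In both algorithms an agent learns only about the agents that it meets itself. Two questions in \cite{MSL17} point beyond this. Can agents cooperate to detect a density threshold more accurately than one agent can? And does further information, such as identifiers or stored paths, improve on the encounter rate?

There is a simple limit on any such improvement. Nothing moves faster than one edge per round, so after $t$ rounds an agent can have been influenced only by a ball of radius $t$. This ball has about $2t^2$ nodes. An exact count of the agents that started there would estimate $d$ with standard deviation $\sqrt{d/(2t^2)}$, while independent sampling gives $\sqrt{d/t}$.

Random walkers appear to be far from this limit. A walker covers distance about $\sqrt t$ in $t$ rounds. If colliding walkers may exchange messages, a rumor does spread at linear speed \cite{KS05}, but at low density this speed is only $\sqrt d$, up to logarithmic factors \cite{PPPU11}. Moreover, the agents of \cite{MSL17} have no messages. An agent can affect what another one sees only by arriving or leaving, and a random walker that leaves cannot choose to come back.

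\subsection{Our Contributions}

We show that the limit is attained. Call an agent \emph{stop-and-go} if its only decision in each round is whether to rest or to step to a uniformly random neighbor. It never learns which way it went. We give a $t$-round stop-and-go algorithm whose estimate is asymptotically normal with mean $d$ and variance $d/(2t^2)$ (Theorem \ref{thm:main}). This holds on a torus with $\omega(t^2)$ nodes whenever $t^{-c}\le d\le1$, for a small constant $c>0$. A matching lower bound holds for agents that steer, know their positions, draw identifiers, and share their entire memories at each collision (Theorem \ref{thm:lower}).

This answers both questions for fixed $d\le 1$ and $\epsilon\to0$. Cooperation reduces the time from order $1/\epsilon^2$ to order $1/\epsilon$. Once agents cooperate, none of the extra abilities improves even the leading constant.

Our second result covers all connected regular graphs (Theorem \ref{thm:general}). The bounds of \cite{MSL17} are governed by local mixing, whereas ours are governed by the growth of balls. The table compares the two for constant $d$ and $\delta$ on a graph with $A\ge\mathrm{polylog}(A)/\epsilon^2$ nodes. It omits $\mathrm{polylog}(A)$ factors. Up to such factors its last row is optimal.

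\begin{center}
\begin{tabular}{l|cccc}
 & ring & 2-torus & $k$-torus, fixed $k\ge3$ & bounded-degree expander, hypercube\\ \hline
\cite{MSL17} & $\epsilon^{-4}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
this paper & $\epsilon^{-2}$ & $\epsilon^{-1}$ & $\epsilon^{-2/k}$ & $1$
\end{tabular}
\end{center}

The exponents hidden in these two results are very large. For agents that steer, as the model of \cite{MSL17} allows, we give a much simpler algorithm on the torus. It takes $\mathrm{polylog}(A)\cdot(1/d+1/(\epsilon\sqrt d))$ rounds at every density $d\le1$, given at least $\mathrm{polylog}(A)/\epsilon^2$ agents (Theorem \ref{thm:steer}). Both terms are necessary.

Technically, we show that stop-and-go agents can build a communication network out of themselves. Some gather into stationary piles, which signal by shedding members. On the torus, a resting agent can tell from the traffic leaving a pile whether it stands in the same row or column as that pile. This lets the agents lay straight lines, along which bursts of random steps carry data at one edge per round. A separate set of agents takes no part in the construction and is only counted, so the shape of the network does not bias the estimate.

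Signaling by movement is a known idea \cite{DDPS09}. The closest work is that of Bouchard, Dieudonn\'e and Pelc \cite{BDP20}, whose agents also sense only counts and also decode by taking a minimum count. Their agents have distinct labels and choose their edges. Our piles resemble virtual stationary automata \cite{DGLLN05}, which rely on positioning and radio broadcast. We use the ruling sets of \cite{AGLP89} and the pipelined flooding of \cite{Top85}. Collective estimation with explicit communication has been studied for cells \cite{FM17}, robot swarms \cite{ORT26}, and population protocols on graphs \cite{BEF26}. The counting time in the last of these includes the load balancing time, which on a torus is diffusive.

\subsection{Road Map}
\begin{description}
\item Section \ref{sec:model} defines the model and three kinds of agents.
\item Section \ref{sec:torus} proves the matching upper and lower bounds on the torus.
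\item Section \ref{sec:general} treats general regular graphs.
\item Section \ref{sec:discussion} discusses limitations and open questions.
\item Appendix \ref{sec:steer} gives the algorithm for agents that steer.
\end{description}

\section{Theoretical Model for Cooperative Density Estimation}\label{sec:model}

Let $G$ be a connected $\Delta$-regular graph with $A$ nodes. We write $P$ for its random walk matrix, which is symmetric, and $B(x,r)$ for the ball of radius $r$ around $x$. \emph{The torus} is the $\sqrt A\times\sqrt A$ torus. There $|B(x,r)|=2r^2+2r+1$ whenever $2r<\sqrt A$.

As in \cite{MSL17}, $n+1$ agents start at independent uniform nodes, and the density is $d=n/A$. They start together, act in synchronous rounds, and run the same algorithm, which may not depend on $n$. Each has private coins and unlimited memory. At the end of a round each agent reads its \emph{count}, the number of other agents on its node. We distinguish three kinds of agents, in increasing order of power.
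\begin{itemize}
\item A \emph{stop-and-go agent} either rests or steps to a uniformly random neighbor. It observes only its counts. To \emph{walk} for $j$ rounds is to step in each of them.
\item A \emph{steering agent} on the torus rests or moves in a compass direction of its choice. It observes only its counts. This is the general model of \cite{MSL17}.
\item An \emph{unrestricted agent} knows $G$ and its own position, rests or moves to any neighbor, and reads the memory of every agent on its node. Its coins can serve as an identifier.
\end{itemize}

\section{Optimal Density Estimation on the Torus}\label{sec:torus}

\subsection{The Algorithm and Its Accuracy}

Algorithm \ref{alg:main} lists the stages of our method. Each is specified in the section indicated.

\begin{algorithm}[H]
\caption{Stop-and-Go Density Estimation}\label{alg:main}
{\bf input}: number of rounds $t$
\begin{algorithmic}[1]
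\State Each agent picks a random role. Almost all become \emph{drifters}. \Comment{Section \ref{sec:local}}
\State Some of the others gather into stationary \emph{piles}. \Comment{Section \ref{sec:piles}}
\State Each pile draws a name and records its encounter rate with drifters. \Comment{Section \ref{sec:comm}}
\State Further agents settle along straight \emph{wires} through the piles. \Comment{Section \ref{sec:wires}}
\State The piles average their encounter rates over the wires and announce the results. \Comment{Section \ref{sec:pool}}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Stop-and-Go Accuracy Bound]\label{thm:main}
There is a constant $c>0$ with the following property. Run Algorithm \ref{alg:main} on the torus, with $t\to\infty$, $A/t^2\to\infty$ and $t^{-c}\le d\le1$. Then it ends within $t$ rounds, and the output $\tilde d$ of any given agent satisfies
$$\frac{\tilde d-d}{\sqrt{d/(2t^2)}}\ \longrightarrow\ N(0,1)\quad\text{in distribution.}$$
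\end{theorem}

\begin{theorem}[Lower Bound for Unrestricted Agents]\label{thm:lower}
Fix $z>0$. Consider a sequence of graphs, times $t$, integers $V\ge\max_x|B(x,t)|$ and numbers $d_0$, with $d_0V\to\infty$ and $V/A\to0$. For any $t$-round algorithms for unrestricted agents, there are densities $d=(1-o(1))d_0$ at which the output of a given agent satisfies
$$\Pr\left[|\tilde d-d|\le z\sqrt{d/V}\right]\le2\Phi(z)-1+o(1).$$
\end{theorem}

On the torus we can take $V=2t^2+2t+1$, and the two theorems match.

\begin{corollary}[Complexity of Density Estimation]
Fix $d_0\in(0,1]$ and $\delta\in(0,1)$. On the torus, let $\epsilon\to0$ and $A\epsilon^2\to\infty$. To give each agent a $(1\pm\epsilon)$ estimate with probability $1-\delta$ at all densities $(1-o(1))d_0$,
$$(1+o(1))\,\frac{\Phi^{-1}(1-\delta/2)}{\epsilon\sqrt{2d_0}}$$
rounds are necessary and sufficient, for each of the three kinds of agents.
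\end{corollary}

Theorem \ref{thm:main} also applies to quorum sensing. Fix a threshold $d_0<1$ and $\delta<1/2$, and run for $t=\lceil\Phi^{-1}(1-\delta)/(\epsilon\sqrt{2d_0})\rceil$ rounds. Under the theorem's hypotheses, comparing $\tilde d$ with $d_0$ distinguishes $d\le(1-\epsilon)d_0$ from $d\ge(1+\epsilon)d_0$ with error probability at most $\delta+o(1)$.

We prove Theorem \ref{thm:lower} first. The proof of Theorem \ref{thm:main} then has four steps.
\begin{enumerate}
\item Long walks between decisions make all local densities predictable (Lemma \ref{lem:local}). This lets us control the growth of piles (Lemma \ref{lem:piles}).
\item A pile can slowly send messages to nearby resting agents (Lemma \ref{lem:broadcast}).
\item The agents locate and populate wires, which carry data at one edge per round along nearly shortest paths (Lemmas \ref{lem:survey}--\ref{lem:geodesic}).
\item Each agent obtains the average encounter rate of almost all piles within distance $t$ (Lemma \ref{lem:pool}). This average has the same asymptotic variance as an exact count of that ball.
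\end{enumerate}

\subsection{A Lower Bound for Unrestricted Agents}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix the starting node and coins of the given agent $a$. Let $\omega(x)$ be the multiset of coin sequences of the other agents that start at $x$. By induction on $r$, the memories present at $x$ after round $r$ are determined by the restriction of $\omega$ to $B(x,r)$.

Let $X_r$ be the position of $a$ after round $r$. Then $X_{r+1}$ is determined by $\omega$ on $B(X_r,r)$, and $B(X_r,r)\subseteq B(X_{r+1},r+1)$. So we can compute $\tilde d$ by adaptively revealing $\omega$ at no more than $V$ nodes. The values $\omega(x)$ are exchangeable, so revealing $V$ nodes adaptively gives the same distribution as revealing $V$ fixed nodes. Given the total number of agents on those nodes, this distribution does not depend on $n$. Hence $\tilde d$ is distributed as a randomized function, independent of $n$, of a single $\mathrm{Bin}(n,V/A)$ variable.

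Fix $z'>z$ and an integer $k$. For $1\le i\le k$ let $n_i=\lfloor A(d_0-2iz'\sqrt{d_0/V})\rfloor$ and $d_i=n_i/A$, and let $p_i$ be the law $\mathrm{Bin}(n_i,V/A)$. The intervals $d_i\pm z\sqrt{d_i/V}$ are eventually disjoint. So the $k$ success probabilities sum to at most
$$\sum_y\max_ip_i(y)\le1+\sum_{i<k}\sum_y\big(p_{i+1}(y)-p_i(y)\big)^+=1+\sum_{i<k}\|p_{i+1}-p_i\|_{TV}.$$
The likelihood ratio of $p_i$ to $p_{i+1}$ is monotone, so their total variation distance is the largest gap between their distribution functions. Their means differ by $2z'+o(1)$ standard deviations, so by the central limit theorem this gap tends to $2\Phi(z')-1$. Some $d_i$ therefore has success probability at most $1/k+2\Phi(z')-1+o(1)$. Now let $k\to\infty$ and $z'\downarrow z$ slowly.
\end{proof}

\subsection{Roles and Local Densities}\label{sec:local}

Sections \ref{sec:local}--\ref{sec:comm} apply to every connected regular graph. Assume $d\le1$. Let $L\ge\max\{\Delta,1/d,\log^2A\}$ be a sufficiently large power of two, and assume that $A$ exceeds a sufficiently large constant power of $L$. Set
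$$M=L^{21},\quad F=M^{72},\quad K=F^6,\quad \ell=K^{10},\quad \sigma=\ell^{-3/2},\quad \xi=\ell^{-15},\quad J=\xi^{-9},\quad s=J^2.$$
Piles will have about $K$ members. Wires will extend a distance $\ell$ from each pile, hold about $F$ agents per node, and use $M$ symbols. Put $\rho=(n+1)/A\in[1/L,1+1/A]$.

We write \emph{w.h.p.}\ for probability $1-e^{-\Omega(L)}$. Since $L\ge\log^2A$, we may take union bounds over $(AL)^{O(1)}$ events, and in particular over all nodes and rounds. We do so without comment. When we condition on the past, we assume that it has the w.h.p.\ properties already established. Every subroutine has a fixed length known to all agents. An agent that is not told to move rests.

We need only a crude form of the standard bound on how a walk spreads out.

\begin{lemma}[Spreading Bound]\label{lem:spread}
If $0<\theta<1$, $A\ge6/\theta$ and $j\ge100\Delta^2/\theta^4$, then $P^j(x,y)\le\theta$ for all $x,y$.
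\end{lemma}
\begin{proof}
Let $k=\lceil2/\theta\rceil\le3/\theta$, $i=\lceil36\Delta^2/\theta^4\rceil$ and $f=P^{2i}(x,\cdot)$. By the spectral theorem,
$$\sum_{y,z}P^2(y,z)(f(y)-f(z))^2=2\big[P^{4i}(I-P^2)\big](x,x)\le2\max_{0\le u\le1}u^{2i}(1-u)\le1/i.$$
So $f$ changes by at most $\Delta/\sqrt i\le\theta^2/6$ across a two-step walk. At least $A/2\ge k$ nodes can be reached from $y$ by walks of even length, so $k$ nodes can be reached by at most $k$ two-step walks. If $f(y)>\theta$, all of them have $f>\theta/2$, contradicting $\sum f=1$. Further steps only average the values of $f$.
\end{proof}

In particular, $P^J(x,y)\le\xi^2/L$. Define the \emph{local density} at $x$ of a multiset $Z$ of nodes by
$$\ld{Z}_x=\sum_{z\in Z}P^J(z,x).$$
A bound on $\ld Z$ without a subscript holds at every node. If agents located at $Z$ walk for $J$ or more rounds, the expected number at any node lies between the minimum and the maximum of $\ld Z$.

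\begin{lemma}[Concentration of Local Densities]\label{lem:local}
Suppose that each agent is independently placed at a random node or discarded, and that the expected number placed at $y$ is $\lambda(y)\le3$. Let $Z$ be the multiset of positions and $Z_2$ the set of nodes that receive at least two agents. Then w.h.p.\ no node receives more than $L$ agents, and for all $x$,
$$\Big|\ld Z_x-\sum_y\lambda(y)P^J(y,x)\Big|\le\xi,\qquad \ld{Z_2}_x\le\max_y\lambda(y)^2+\xi.$$
\end{lemma}
\begin{proof}
The first claim is a Chernoff bound. Next, $\ld Z_x$ is a sum of independent terms in $[0,\xi^2/L]$ with total mean $O(1)$, so Bernstein's inequality gives the second. The indicators of the events $y\in Z_2$ have means at most $\lambda(y)^2$. They are increasing functions of distinct occupation numbers, and so are negatively associated \cite{DR98}. The same exponential moment bound therefore applies to $\ld{Z_2}_x$.
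\end{proof}

\paragraph{Roles.}
Each agent becomes a \emph{seed} with probability $\sigma$. It becomes a \emph{builder}, a \emph{layer}, a \emph{courier of team 1} or a \emph{courier of team 2} with probability $1/L$ each. With the remaining probability $\mu=1-\sigma-4/L$ it becomes a \emph{drifter}.

Builders and layers may at some point \emph{settle}. An agent that has never settled is \emph{free}. A free agent follows a timetable of steps and rests that depends only on its role and coins. The one exception is that a courier sometimes postpones a block of steps and makes them up immediately afterwards. For the analysis, give each agent a \emph{ghost}. The ghost takes the same steps as the free agent, never postpones them, and keeps following the timetable after the agent settles. In any fixed round the ghosts are independent and uniform, whatever their roles. By Lemma \ref{lem:local}, w.h.p.\ no node ever holds more than $L$ ghosts, and in every round
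\begin{equation}\label{eq:ghost}
\text{the ghosts of a role chosen with probability $p$ have local density }p\rho\pm\xi.
\end{equation}

\paragraph{Censuses.}
A \emph{census} is a block of $s$ rounds in which every agent either walks throughout or rests throughout. The \emph{result} for a resting agent is one plus the smallest count that it sees. Once all settling of builders is over, a settled builder may \emph{retire}: it walks for one census and then rests forever.

\begin{lemma}[Census Correctness]\label{lem:census}
Assume that the settled builders have local density at most $1/2$ when retirements begin. Then w.h.p.\ the result of every census is the number of agents resting on the node, and no node ever holds more than $L$ resting retired agents.
\end{lemma}
\begin{proof}
Draw in advance the walk that each settled builder will take if it retires. The endpoints of these walks satisfy the hypothesis of Lemma \ref{lem:local}, which gives the second claim.

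Fix a census. Consider all ghosts that walk in it and, if retirements have begun, all retirement walks as though they started now. These trajectories include those of all agents that actually walk. By Lemma \ref{lem:local}, w.h.p.\ they have local density at most $3$ after every multiple of $J$ rounds. Given such a configuration, a fixed node is free of them $J$ rounds later with probability $\prod_i(1-p_i)\ge e^{-6}$, where $p_i\le1/2$ is the chance that trajectory $i$ is there. The census contains $J\ge L$ such trials. So w.h.p.\ every node is free of walking agents in some round.
\end{proof}

\subsection{Gathering into Piles}\label{sec:piles}

We want builders to accumulate on the seeds. A builder can detect a resting agent only by resting itself, so two builders can mistake each other for a seed. We make this rare enough that false piles absorb few builders, and we dissolve the false piles at the end.

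Let $q=\sigma^2$. Repeat the following $T=8KL^2/q$ times, with seeds and settled builders resting throughout.
\begin{enumerate}
\item All other agents walk for $J$ rounds. Each free builder then becomes a \emph{tester} with probability $q$.
\item A census is held in which the testers also rest and everyone else walks. A tester settles if its result lies between $2$ and $K$.
\end{enumerate}
Then hold a census in which only seeds and settled builders rest, and another in which only settled builders rest. Settled builders that get equal results retire. The rest are the \emph{members} of a \emph{pile}, which we identify with its node.

\begin{lemma}[Pile Formation]\label{lem:piles}
W.h.p.\ the piles are exactly the starting nodes of the seeds, and each has between $K-L$ and $K$ members. Every ball $B$ with $|B|\ge L^4/\sigma$ contains $(1\pm O(1/L))\sigma\rho|B|$ piles.
\end{lemma}
\begin{proof}
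Let $D$ be the current set of nodes that hold a seed or a settled builder. Let $Z$ be the current multiset of positions of free builders. By \eqref{eq:ghost}, initially $\ld D\le2\sigma$ and $\ld Z\ge L^{-2}-\xi$, and always $\ld Z\le1$.

Given the past, the testers of an iteration are placed independently, with expected number $q\ld Z_x\le q$ at $x$. A node joins $D$ only if it receives at least two testers. By Lemma \ref{lem:local}, these nodes have local density at most $q^2+\xi\le2q^2$. Hence $\ld D\le2\sigma+2q^2T\le3\sigma$ throughout. No node holds more than $K$ settled builders, so they have local density at most $3K\sigma$, as Lemma \ref{lem:census} requires.

A tester settles only if it lands on $D$ or meets another tester. By Lemma \ref{lem:local}, the testers of one iteration that do so have local density at most $(3q\sigma+\xi)+2Lq^2$. By the same lemma, the movement in one iteration lowers $\min_x\ld Z_x$ by at most $\xi$. So this minimum falls by at most $4q\sigma$ per iteration, and by at most $32KL^2\sigma$ in total. Thus $\ld Z\ge1/(2L^2)$ throughout.

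A sum of independent indicators with mean $\lambda\le1/2$ equals $1$ with probability at least $\lambda/2$. So in each iteration a seed's node receives exactly one tester with conditional probability at least $q/(4L^2)$. W.h.p.\ this happens at least $K$ times. Each such tester settles unless $K$ agents rest there already. The node therefore ends with exactly $K$ resting agents, at most $L$ of which are seeds. The last two censuses differ precisely at the nodes of seeds.

Finally, each node is the start of a seed with probability $(1-O(\sigma))\sigma\rho$, and these events are negatively associated. Since $\sigma\rho|B|\ge L^3$, a Chernoff bound gives the last claim.
\end{proof}

\subsection{Communication from Piles}\label{sec:comm}

The remaining members of a pile see the same counts, so they can act as one processor. Each member draws a uniform \emph{label} in $\{1,\dots,K\}$. We give the processor three operations.

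\paragraph{Coin tosses.}
For the pile's $i$th toss, each member with label in $(K/2+(i-1)L,\,K/2+iL]$ retires with probability $1/2$. W.h.p.\ this interval contains a label, so the number that leave has uniformly random parity. The remaining members learn this number by comparing their earlier count with the census result. We allow each pile $F^2$ tosses. Its first $L$ tosses form its \emph{name}, and w.h.p.\ all names are distinct.

\paragraph{Switches.}
For the pile's $i$th \emph{switch}, the members with labels in $((i-1)F^4,\,iF^4]$ retire. A pile is \emph{lit} if it has made an odd number of switches. We allow $F^2/2$ switches, which use only labels up to $K/2$.

Any visitor can tell whether it stands on a lit pile. Indeed, w.h.p.\ the number of labels above $iF^4$ is $K-iF^4\pm O(\sqrt{KL})$ for every $i$. Tosses remove $O(LF^2)$ members, and free and retired agents add at most $2L$. The wires of Section \ref{sec:wires} will add or remove $O(F)$ agents per node. All these errors are $o(F^4)$. So a count exceeds $K/3$ exactly on piles, and there it determines the number of switches by rounding.

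\paragraph{Polls.}
In a \emph{$j$-poll}, one team of couriers is on duty and everyone else rests. Team 1 is on duty unless we say otherwise. The couriers walk for $J$ rounds, and those then standing on a lit pile become \emph{flagged}. All of them walk for $j$ more rounds. A courier \emph{travels from $b$ to $x$} if these $j$ steps lead it from $b$ to $x$. Next comes a census in which only the unflagged couriers walk. The flagged ones then make up their $s$ steps. Last comes a census in which the whole team walks, and flags are cleared.

By subtracting the two results, an agent resting at $x$ learns how many couriers traveled to $x$ from lit piles. By \eqref{eq:ghost}, given the past, the number that travel from $b$ to $x$ is a sum of independent indicators with mean
\begin{equation}\label{eq:poll}
(\rho/L\pm\xi)\,P^j(b,x).
\end{equation}

Call two nodes $x,y$ \emph{$h$-linked} if $P^j(x,y)\ge1/h$ for some $0\le j\le h$. This relation is symmetric.

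\begin{lemma}[Local Broadcast]\label{lem:broadcast}
Let $h\ge L^5$ be a constant power of $L$. Suppose that some piles, the senders, each have a message of $10L$ bits that begins with the sender's name. There is a procedure of $L^{O(1)}$ rounds, called an \emph{$h$-broadcast}, after which w.h.p.\ every agent resting at a node $x$ holds a list of messages with two properties.
\begin{enumerate}
\item The list contains the message of every sender that is $h$-linked to $x$.
\item The list contains only messages of senders that are $h^4$-linked to $x$.
\end{enumerate}
Each sender uses $O(L^2)$ tosses and switches. Other piles use none.
\end{lemma}
\begin{proof}
A \emph{slot} consists of $hL^3$ $j$-polls for each $0\le j\le h$. A listener \emph{hears} the slot if any of these polls has a positive outcome. By \eqref{eq:poll}, w.h.p.\ in every slot some courier travels from $b$ to $x$ for every $h$-linked pair $b,x$.

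A \emph{channel} is a sequence of $10L$ pairs of slots, and so has at most $h^3$ polls. An \emph{attempt} is a sequence of $h^9$ channels. In each attempt, every sender tosses coins to choose one channel. In the $i$th pair of slots of that channel, it is lit during the first or the second slot according to its $i$th bit. It is unlit otherwise. A listener decodes a word from a channel if it hears exactly one slot of every pair. We make $L$ attempts, and the listener keeps the words decoded in more than half of them.

Say that $b$ is \emph{audible} on a channel if some courier travels from $b$ to $x$ in one of its polls. This depends only on the ghosts, and at most $Lh^3\le h^4$ piles are audible on each channel. Call an attempt \emph{clean} if no channel is chosen by two senders audible on it. Given the ghosts and the past, an attempt fails to be clean with probability at most $h^9\cdot h^8\cdot h^{-18}=1/h$. So w.h.p.\ fewer than $L/4$ attempts are not clean.

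In a clean attempt, the message of every $h$-linked sender is decoded, which proves the first property. Also, every word decoded in a clean attempt is the message of a sender audible on its chosen channel. Since names are distinct, a kept word comes from one sender that was audible on its chosen channel in more than $L/4$ attempts. If $b$ is not $h^4$-linked to $x$, then by \eqref{eq:poll} this has conditional probability at most $h^3\cdot h^{-4}$ in each attempt. W.h.p.\ it happens fewer than $L/4$ times, which proves the second property.
\end{proof}

\paragraph{Samples.}
Hold one census in which only the drifters walk. Pile $b$ subtracts its minimum count from its average count. It obtains its \emph{sample} $Y_b$, the average number of drifters on $b$ during these $s$ rounds.

Whenever the subroutines work as described, drifters affect other agents only through the samples. They walk in every census whose result is used on its own, they cancel in every difference of counts, and they are too few to affect the reading of a switch. So anything that the piles compute without the samples agrees, w.h.p., with a function of the roles and of the randomness of the non-drifters. We identify it with that function. Conditioned on this information, the drifters are independent stationary random walks.

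\subsection{Wires That Transmit at Unit Speed}\label{sec:wires}

For the rest of Section \ref{sec:torus} we work on the torus, and $L$ is the least power of two with $L\ge t^c$. We take $c$ so small that each constant power of $L$ appearing below is at most $\sqrt t$. For now we also assume $A\le t^{10}$, so the assumptions of Section \ref{sec:local} hold for large $t$. Section \ref{sec:final} removes this restriction.

The \emph{cross} of a pile $b$ consists of the nodes $b+(i,0)$ and $b+(0,i)$ with $|i|\le\ell$. Let $W$ be the union of all crosses. Agents have no sense of direction, but they can recognize $W$ from the arrival rates of couriers.

\begin{lemma}[Locating the Wires]\label{lem:survey}
There is a procedure of $L^{O(1)}$ rounds, called a \emph{survey}, after which w.h.p.\ every resting agent knows whether it stands on $W$. Each pile uses $O(L^2)$ tosses and switches.
\end{lemma}
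\begin{proof}
We use walks of length at most $\ell^2+5$, which cannot wrap around the torus. Write $x-b=(z_1,z_2)$, $u=z_1+z_2$ and $v=z_1-z_2$. In these coordinates the walk is a pair of independent $\pm1$ walks, so
$$P^j(b,x)=4^{-j}\binom{j}{(j+u)/2}\binom{j}{(j+v)/2}.$$
Whenever this is positive,
\begin{equation}\label{eq:ratio}
(j+1)^2(j+2)^2\,\frac{P^j(b,x)}{P^{j+2}(b,x)}=\big((j+2)^2-u^2\big)\big((j+2)^2-v^2\big).
\end{equation}
The right side is an integer of size $O(\ell^8)$. Its values for $j$ and $j+2$ determine the monic quadratic $(y-u^2)(y-v^2)$, and hence the pair $\{u^2,v^2\}$. The node $x$ lies on the cross of $b$ exactly when $u^2=v^2\le\ell^2$. Also, by Stirling's formula,
\begin{equation}\label{eq:stirling}
P^j(b,x)=\Omega(\ell^{-2})\quad\text{if }x\in B(b,\ell),\ \ \ell^2\le j\le\ell^2+5,\ \ j\equiv u\pmod 2.
\end{equation}

The survey makes $L$ attempts. An attempt has $\ell^9$ periods, and each pile is lit during one period, chosen at random. A period consists of $\ell^{30}$ $j$-polls for each $j$ from $\ell^2$ to $\ell^2+5$. Let $e_j$ be the average outcome of the $j$-polls at $x$. Suppose that $e_j,e_{j+2},e_{j+4}\ge\ell^{-3}$ for $j=\ell^2$ or $j=\ell^2+1$. Then the agent at $x$ evaluates the left side of \eqref{eq:ratio} for $j$ and $j+2$, with these averages in place of the probabilities, and rounds to integers. It accepts the attempt if some period yields $u^2=v^2\le\ell^2$. It concludes that $x\in W$ if it accepts most attempts.

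There are $O(\ell^4)$ nodes within distance $\ell^2+5$ of $x$. With probability $1-O(1/\ell)$ the piles among them choose different periods, so w.h.p.\ this happens in most attempts. Consider a period of such an attempt. If no pile in range is lit, all $e_j$ vanish. Otherwise exactly one such pile $b$ is lit, and \eqref{eq:poll} with a Chernoff bound gives, w.h.p.,
$$e_j=(\rho/L)P^j(b,x)\pm\ell^{-14}.$$
Averages that pass the threshold $\ell^{-3}$ thus have relative error $O(\ell^{-11})$. The unknown factor $\rho/L$ cancels in the ratios, so rounding recovers both integers exactly. If $x$ lies on the cross of $b$, the threshold is passed by \eqref{eq:stirling}. Hence such an attempt is accepted exactly when $x\in W$.
\end{proof}

\begin{lemma}[Unit-Speed Transmission]\label{lem:wire}
In $L^{O(1)}$ rounds, and with $O(FL^4)$ tosses and switches per pile, the agents can w.h.p.\ turn $W$ into a network with the following property. In a single round, every node of $W$ may send a symbol from $\{1,\dots,M\}$, and it learns the multiset of symbols sent by its neighbors. Each node may send $M^2$ times.
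\end{lemma}
\begin{proof}
\emph{Populating $W$.} Repeat the following $8FL^2$ times. The free layers walk for $J$ rounds and then rest through a survey. A census is held in which they rest and all other free agents walk. A free layer settles if it is on $W$ and its result is at most $F$. In particular, no layer settles on a pile.

The set $W$ is a union of $4\ell+1$ translates of the set of piles, so $\ld W\le(4\ell+1)\cdot2\sigma\le9\ell^{-1/2}$. By Lemma \ref{lem:local}, each iteration lowers the minimum local density of free layers by at most $9\ell^{-1/2}+2\xi$. Their local density therefore stays between $1/(2L^2)$ and $1/2$. As in Lemma \ref{lem:piles}, w.h.p.\ each node of $W$ receives exactly one free layer in at least $F$ iterations. At most $L$ retired agents contribute to any result. So each node of $W$ other than a pile ends with between $F-L$ and $F$ settled layers.

These layers form the node's \emph{crew}, and they draw uniform labels in $\{1,\dots,F\}$. At a pile, the crew consists of the members with labels above $K-F$, whose labels we shift down by $K-F$.

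\emph{Sending.} Let $Q=5M^4$ and $\gamma(m)=\sum_{k=0}^4m^kQ^k\le M^{21}$. For a multiset of at most four symbols, the base-$Q$ digits of $\sum\gamma(m)$ are its size and its first four power sums. By Newton's identities they determine the multiset.

To send $m$, the crew members with labels in the next unused interval of length $4F^{2/3}\gamma(m)$ take one step and then rest forever. Nobody else moves. Since $F^{1/3}=M^{24}$, sending $M^2$ times uses only labels up to $4F/M$.

Draw each crew member's step in advance. W.h.p., for every node, label interval and direction, the number of members in that interval with that direction is a quarter of the interval's length, up to $O(\sqrt{FL})$. Now take the change in count at a node over one round, and add the length of the interval that the node itself used, if any. The sum is
$$F^{2/3}\sum\gamma(m)\pm O(\sqrt{FL}),$$
where $m$ ranges over the symbols sent by its neighbors. The remaining crew, and all remaining members of a pile, recover $\sum\gamma(m)$ by rounding.
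\end{proof}

\begin{lemma}[Wires Contain Nearly Shortest Paths]\label{lem:geodesic}
W.h.p.\ every node is within distance $\ell^{4/5}$ of a pile, and any two piles at distance $r$ are joined by a path in $W$ of length at most $(1+1/L)r$.
\end{lemma}
\begin{proof}
A ball of radius $\ell^{4/5}$ has more than $L^4/\sigma$ nodes, so Lemma \ref{lem:piles} gives the first claim. Two piles at distance at most $\ell$ are joined in $W$ by a shortest path of the torus: follow the row of one to the column of the other. For $r>\ell$, mark every $(\ell/2)$th node of a shortest path, and replace each interior mark by a pile within distance $\ell^{4/5}$. Consecutive piles are within distance $\ell$. There are at most $2r/\ell$ interior marks, each adding at most $2\ell^{4/5}$, so the total length is at most $(1+4\ell^{-1/5})r$.
\end{proof}

\subsection{Pooling the Encounter Rates}\label{sec:pool}

The wires cannot carry every sample separately. We first add up the samples in a few large regions and then spread the totals. Let $R=\lfloor t/L^3\rfloor$. Each pile becomes a \emph{hub} with probability $p$, a fixed power of two between $L^8/(\sigma t^2)$ and $2L^8/(\sigma t^2)$. Each hub draws a uniform \emph{tag} in $\{1,\dots,L^{19}\}$. Steps 1--3 below use Lemma \ref{lem:wire}.
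\begin{enumerate}
\item \emph{Depths.} The hubs send a symbol, and for $2R$ rounds every node repeats it once upon first receipt. Each node learns its depth, which is its distance in $W$ from the hubs. It also learns the number of its \emph{parents}, the neighbors of smaller depth.
\item \emph{Summation.} Pile $b$ starts with the pair $(Y_b,1)$, and other nodes start with $(0,0)$. For $i=2R,\dots,1$, each node of depth $i$ divides its pair by its number of parents and sends it bit by bit. Each number has $L$ bits on each side of the binary point. Each node of depth $i-1$ adds what it receives to its own pair. The multiset of bits in each position suffices for this.
\item \emph{Flooding.} Each hub encodes its pair as $4L$ symbols (tag, position, bit), ordered lexicographically. There are $8L^{20}\le M$ possible symbols. For $t'=\lfloor(1-1/L)t\rfloor$ rounds, each node sends the smallest symbol that it knows and has not yet sent. Each pile then adds up the pairs that it has received in full. If the sum is $(y,k)$, its estimate is $y/(\mu k)$.
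\item \emph{Delivery.} All crew members that have not yet taken their one step take it. The remaining members of each pile adopt its estimate. The piles announce their names in an $\ell^3$-broadcast and then their sums in an $\ell^{12}$-broadcast. Each listener outputs the estimate of the pile with the smallest name on its first list. Both broadcasts are repeated with team 2 on duty, so that team 1 can listen.
\end{enumerate}
Steps 1 and 2 take $O(RL)=O(t/L^2)$ rounds, step 3 takes $t'$, and the rest of Algorithm \ref{alg:main} takes $L^{O(1)}$. The total is at most $t$. Each node of $W$ sends $M+O(L)$ times and each pile uses $O(FL^4)$ tosses and switches, all within the allowances.

\begin{lemma}[Pooled Estimate]\label{lem:pool}
Fix an agent $a$. There are a pile $b^*$ and weights $w(b)\in[0,1]$ on the piles, none depending on the samples, such that the following hold with probability $1-o(1)$. The weights equal $1$ within distance $(1-3/L)t$ of $b^*$ and vanish beyond distance $t-s$. The output of $a$ is
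$$\tilde d=\frac{1}{\mu S}\sum_bw(b)Y_b\pm e^{-\Omega(L)},\qquad\text{where }S=\sum_bw(b).$$
\end{lemma}
\begin{proof}
By Lemma \ref{lem:piles} and Chernoff bounds, w.h.p.\ every ball of radius $R$ contains a hub and every ball of radius $3t$ contains at most $L^9$ hubs. By Lemma \ref{lem:geodesic}, every node of $W$ then has depth at most $\ell+(1+1/L)R\le2R$. With probability $1-O(1/L)$, the hubs within distance $3t$ of the start of $a$ have distinct tags. Assume all this.

Let $w_\alpha(b)$ be the probability of reaching hub $\alpha$ from $b$ by repeatedly moving to a uniformly random parent. Then $\sum_\alpha w_\alpha(b)=1$, and $w_\alpha(b)=0$ unless $\alpha$ is within distance $2R$ of $b$ in $W$. After step 2, hub $\alpha$ holds $\sum_bw_\alpha(b)(Y_b,1)$. The rounding errors total $O(A2^{-L})$.

For step 3 we use the pipelining argument of \cite{Top85}. Let $x$ be at distance $k$ in $W$ from a source of the symbol $m$. We claim that after $r$ rounds, $x$ has sent $m$ or has sent at least $r-k$ symbols. This is clear if $k=0$ or $r\le k$. Otherwise apply induction on $r$, and suppose that $x$ has not sent $m$ and has sent only $r-1-k$ symbols after $r-1$ rounds. By then a neighbor at distance $k-1$ has sent $m$ or at least $r-k$ symbols. So $x$ knows a symbol that it has not sent, and it sends one in round $r$. This proves the claim. In particular, $x$ knows $m$ after $k+M$ rounds.

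Let $b^*$ be the pile whose estimate $a$ uses. If $a$ is a listener, its first list is nonempty by Lemma \ref{lem:geodesic} and \eqref{eq:stirling}, and by Lemma \ref{lem:broadcast} its second list contains the sum held by $b^*$. In all cases $b^*$ is within distance $2t$ of the start of $a$. Let $H$ be the set of hubs whose pairs reach $b^*$ in full, and put $w=\sum_{\alpha\in H}w_\alpha$. This gives the formula for $\tilde d$.

Suppose that $b$ is within distance $(1-3/L)t$ of $b^*$. Every hub $\alpha$ with $w_\alpha(b)>0$ is then within distance $(1-2/L)t+2R\le t'-M$ of $b^*$ in $W$, so $w(b)=1$. On the other hand, $w$ vanishes beyond distance $t'+2R\le t-s$.

It remains to check that the samples do not affect $b^*$ or $H$. After the start of step 4, every crew member has taken its one predrawn step, whatever was sent. So the position of $a$ and the names that it hears do not depend on the samples. What $b^*$ receives in step 3 depends only on hubs within distance $t'$ of it. Their tags are distinct, so the order of their symbols, and hence every arrival time, is the same for all values of the bits.
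\end{proof}

\subsection{Accuracy of the Pooled Estimate}\label{sec:final}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\tau=\sqrt{d/(2t^2)}$. We first reduce to $A\le t^{10}$. The output of $a$ depends only on the agents that start within distance $2t$ of it. Their number is $\mathrm{Bin}(n,V/A)$ with $V=O(t^2)$, and given this number they are independent and uniform in that ball. This binomial law is within total variation distance $V/A$ of the Poisson law with mean $dV$ \cite{BH84}. If $A>t^{10}$, replace $A$ by $t^{10}$ and $n$ by $\lceil dt^{10}\rceil$. This changes the density by at most $t^{-10}=o(\tau)$ and the law of $\tilde d$ by $O(t^{-8})$.

Now condition on all roles, on the randomness of the non-drifters, and on that of $a$. This fixes $b^*$ and $w$ in Lemma \ref{lem:pool}, and we set $w=0$ away from the piles. By Lemma \ref{lem:piles},
$$S=(1+o(1))\,2t^2\sigma\rho.$$
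Let $n'$ be the number of drifters other than $a$. If drifter $i$ has positions $X_1,\dots,X_s$ during the sampling census, let $Z_i=\frac1s\sum_rw(X_r)\in[0,1]$. The $Z_i$ are independent and identically distributed, with mean $S/A$. Note that $1/(\mu S)=O(L/(\sigma t^2))=o(\tau)$. So the contribution of $a$ itself is negligible, and with probability $1-o(1)$,
\begin{equation}\label{eq:sum}
\tilde d=\frac1{\mu S}\sum_{i=1}^{n'}Z_i+o(\tau).
\end{equation}
The main term has conditional mean $n'/(\mu A)$. Since $n'$ is $\mathrm{Bin}(n,\mu)$, this mean has expectation $d$ and standard deviation $O(\sqrt{d/A})=o(\tau)$. It therefore equals $d+o(\tau)$ with probability $1-o(1)$.

For the variance, stationarity gives
$$\E Z_i^2=\frac1{As^2}\sum_{r,r'=1}^s\ \sum_bw(b)\sum_{b'}P^{|r-r'|}(b,b')\,w(b').$$
The innermost sum is at most $1$. When $|r-r'|\ge J$ it is at most $\sigma\rho+\xi$, by \eqref{eq:ghost} applied to the seeds' starting nodes. Hence
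$$\E Z_i^2\le\frac SA\Big(\sigma\rho+\xi+\frac{2J}s\Big)=(1+o(1))\frac{S^2}{2t^2A}.$$
Conversely, $Z_i>0$ only if $X_1\in B(b^*,t)$. By the Cauchy--Schwarz inequality,
$$\E Z_i^2\ge\frac{(\E Z_i)^2}{\Pr[Z_i>0]}\ge(1-o(1))\frac{S^2}{2t^2A}.$$
Since $A/t^2\to\infty$, the term $(\E Z_i)^2=S^2/A^2$ is of lower order. The main term of \eqref{eq:sum} thus has conditional variance
$$(1+o(1))\,\frac{n'}{\mu^2S^2}\cdot\frac{S^2}{2t^2A}=(1+o(1))\,\tau^2.$$
Its summands are independent and bounded by $1/(\mu S)=o(\tau)$. Lindeberg's central limit theorem completes the proof.
\end{proof}

\section{Extension to All Regular Topologies}\label{sec:general}

Only the wires used the geometry of the torus. On other graphs the piles can pool their samples by local broadcasts alone, at a cost of $L^{O(1)}$ rounds per unit of distance.

\begin{theorem}[Volume Growth to Density Estimation Time]\label{thm:general}
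There is a constant $C$ with the following property. Let $G$ be a connected $\Delta$-regular graph, and let $d\le1$, $0<\epsilon<1$ and $L\ge\max\{C,\Delta,1/d,\log^2A\}$. Let $R\le A$ be such that every ball of radius $R$ has at least $L^C/\epsilon^2$ nodes. Then stop-and-go agents that are given only $L$ and $R$ can finish in $L^CR$ rounds so that, with probability at least $1-1/A$, every agent's output lies in $[(1-\epsilon)d,(1+\epsilon)d]$.
\end{theorem}

\subsection{The Network of Piles}

Round $L$ up to a power of two, and form piles and samples as in Sections \ref{sec:local}--\ref{sec:comm}. Let $N=L^2/\sigma$, $h_0=N^6$, $h_1=h_0^3$, and $h_{i+1}=h_i^4$ for $i\ge1$. Let $G_i$ be the graph on the piles whose edges are the $h_i$-linked pairs.

\begin{lemma}[Piles Preserve Distances]\label{lem:network}
W.h.p.\ every node is $h_0$-linked to a pile, and the distance between two piles in $G_1$ is at most their distance in $G$.
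\end{lemma}
\begin{proof}
Let $U$ be the set of nodes $h_0$-linked to $x$, and suppose that $|U|<N$. By Lemma \ref{lem:spread}, a walk from $x$ is outside $U$ after $j=100\Delta^2(2N)^4$ steps with probability at least $1/2$. It first leaves $U$ at one of $j$ times and at one of at most $\Delta N$ nodes. So some $y\notin U$ and $i\le j$ satisfy $P^i(x,y)\ge1/(2\Delta Nj)\ge1/h_0$, a contradiction. Thus $|U|\ge N$, and a seed starts in $U$ except with probability $e^{-\sigma\rho N}\le e^{-L}$.

Assign to each node $x$ a pile $\pi(x)$ that is $h_0$-linked to it, with $\pi(x)=x$ if $x$ is a pile. For adjacent $x,y$, there is a length of at most $2h_0+1$ for which a walk from $\pi(x)$ ends at $\pi(y)$ with probability at least $1/(\Delta h_0^2)$. So these piles are $h_1$-linked. Apply $\pi$ to a shortest path.
\end{proof}

\subsection{From Volume Growth to Accurate Density Estimation}

\begin{proof}[Proof of Theorem \ref{thm:general}]
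A \emph{flood} of level $i$ and depth $r$ is a sequence of $r$ $h_i$-broadcasts. The sources send in the first one, and every other pile sends once, just after it is first reached. By Lemma \ref{lem:broadcast}, the flood reaches every pile within distance $r$ of a source in $G_i$. Each of its hops is an edge of $G_{i+1}$.

\emph{Choosing leaders.} We use the method of \cite{AGLP89}. All piles start as candidates. For each of the $L$ bit positions of the names in turn, the candidates with a $1$ there start a flood of level $2$ and depth $2R$. Candidates with a $0$ there withdraw if the flood reaches them. The final candidates are the \emph{leaders}. Any two leaders differ in some bit, so their distance in $G_2$ exceeds $2R$. A candidate that withdraws is within distance $2R$ in $G_3$ of one that survives that position. So every pile is within distance $2RL$ of a leader in $G_3$.

\emph{Growing trees.} The leaders start a flood of level $1$ and depth $R$. Each other pile that is reached takes as its parent one of the senders that it heard first. Every pile in the resulting forest is within distance $R$ of its root in $G_2$. Now let $b$ be a pile within distance $R$ of a leader $\alpha$ in $G$. By Lemma \ref{lem:network} it is reached, and its root is within distance $2R$ of $\alpha$ in $G_2$. So its root is $\alpha$. By Lemma \ref{lem:piles}, every tree $\mathcal T$ therefore has
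$$|\mathcal T|\ge\sigma\rho\,\min_x|B(x,R)|/2\ge L^3/\epsilon^2$$
piles, if $C$ is large enough.

\emph{Summing and announcing.} In order of decreasing depth, each pile sends its parent's name, the size of its subtree, and the sum of the samples in its subtree. It uses an $h_2$-broadcast, which reaches the parent. The leader of $\mathcal T$ obtains the estimate $\sum_{b\in\mathcal T}Y_b/(\mu|\mathcal T|)$. A flood of level $3$ and depth $2RL$ brings some leader's estimate to every pile. Two $h_0$-broadcasts, one with each team on duty, bring an estimate to every other agent. In all there are $O(RL)$ broadcasts, and each pile sends in $O(L)$ of them. This gives the time bound and respects the allowances of tosses and switches.

\emph{Accuracy.} The trees do not depend on the samples, so we may condition on them and on the number $n'$ of drifters. Then $\sum_{b\in\mathcal T}Y_b$ is a sum of $n'$ independent variables in $[0,1]$, each of mean $|\mathcal T|/A$. W.h.p.\ $n'=(1\pm O(\sqrt{L/n}))\mu n$. Since $n\ge d|\mathcal T|$, a Chernoff bound shows that w.h.p.\ every leader's estimate has relative error $O(\sqrt{L/(d|\mathcal T|)})\le\epsilon$.
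\end{proof}

\paragraph{Density Estimation Bound:}
For $V>1$, let $r(V)$ be the least radius at which every ball has at least $V$ nodes. Then $r(kV)\le3k\,r(V)$ for integers $k$ with $kV\le A$. Indeed, a ball of radius $3k\,r(V)$ is either the whole graph, or it contains $k$ disjoint balls of radius $r(V)$ centered along a shortest path. So if $A\ge L^{C+1}/\epsilon^2$, Theorem \ref{thm:general} gives time
$$L^{O(1)}\,r(1/\epsilon^2).$$
On a vertex-transitive graph, if $t<r(1/\epsilon^2)$ then all balls of radius $t$ have fewer than $1/\epsilon^2$ nodes. Apply Theorem \ref{thm:lower} with $V=\lceil1/(d_0\epsilon^2)\rceil$ and $z=1.01$. As $\epsilon\to0$, even unrestricted agents then cannot succeed with probability $0.7$. So the bound is optimal up to the factor $L^{O(1)}$.

On the $k$-dimensional torus with $k$ fixed, $r(1/\epsilon^2)=\Theta(\epsilon^{-2/k})$. On bounded-degree expanders and on hypercubes it is $O(\log A)$. This gives the table in Section \ref{sec:intro}.

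\section{Discussion and Future Work}\label{sec:discussion}

On the torus, at fixed density and high accuracy, control over the timing of random steps is worth as much for density estimation as steering, positioning and messages together. Several questions remain.

\subsection{Simpler Agents}

Algorithm \ref{alg:main} identifies the limit of the model and is not meant as a description of ants. It needs a common clock, exact counts and substantial memory. We have not optimized its exponents, and our value of $c$ is below $10^{-7}$. It would be valuable to know whether a short rule, with few states and noisy counts, can beat $1/\epsilon^2$. Our analysis also keeps the uniform initial placement of \cite{MSL17}.

\subsection{Low Densities and Other Graphs}

The stop-and-go algorithms pay a large polynomial in $1/d$ before any data move, while steering agents pay only about $1/d$. We do not know the best tradeoff between $d$ and $\epsilon$ for stop-and-go agents. We also do not know the leading constant on other graphs. On the ring, a wire would have to occupy every node that it passes, so the construction of Section \ref{sec:wires} has no direct analogue at low density.

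\appendix

\section{Steering-Based Density Estimation}\label{sec:steer}

An agent that steers can return to its starting node, so it needs neither piles nor couriers. This gives a simpler algorithm that covers all densities $d\le1$.

\begin{theorem}[Steering Time Bound]\label{thm:steer}
There is a constant $C$ with the following property. Let $L\ge\max\{C,\log^2A\}$, $d\le1$, $0<\epsilon\le1/2$ and $n\ge L^C/\epsilon^2$. With probability at least $1-1/A$, steering agents on the torus that are given only $L$ and $\epsilon$ all obtain $(1\pm\epsilon)$ estimates of $d$ within
$$L^C\left(\frac1d+\frac1{\epsilon\sqrt d}\right)\text{ rounds.}$$
\end{theorem}

Theorem \ref{thm:lower} accounts for the second term. The first is also necessary. Until its first collision, a steering agent moves independently of the others, whose positions are uniform by translation invariance. So with probability at least $1-dt$ it meets nobody in $t$ rounds, and it then cannot tell $d$ from $d/4$.

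\begin{proof}
Call an agent's starting node its \emph{home}. By resting once, each agent learns how many others share its home. W.h.p.\ no home has more than $L$ agents. The algorithm runs in phases $r=1,2,4,\dots$. Phase $r$ has a fixed length $L^{O(1)}(r^2+r/\epsilon)$ and ends with everyone at home.

\emph{Mapping.} In each of $L^3$ trials, an agent stays home with probability $1/2$. Otherwise it tours the ball of radius $3r$ around its home, using a fixed sequence of $O(r^2)$ moves. This adapts the stationary and mobile groups of \cite[Appendix A]{MSL17}. Touring agents from different homes never meet. So at another node $y$, a touring agent's count is $\mathrm{Bin}(k_y+k,1/2)$, where $k_y$ agents live at $y$ and $k$ others share its own home. By averaging and rounding, it learns every $k_y$ exactly, w.h.p.

An agent takes its output from the first phase in which the $r\times r$ square with lower left corner at its home has at least $L$ residents. W.h.p.\ every such phase has $L/2\le dr^2\le8L$. So it suffices for each agent to take part in two further phases, and we need only analyze phases with $dr^2=\Theta(L)$. This also gives the time bound.

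Call an agent a \emph{processor} if it lives alone. W.h.p.\ every $r\times r$ square has $\Theta(L)$ residents and contains a processor. For the latter, condition on the number of residents, which is $O(r^2)$. The number of processors then has mean $\Omega(L)$ and changes by at most $2$ when one resident is moved, so the bounded differences inequality applies. Hence every node is within distance $r$ of a processor. Join processors at distance at most $3r$. Two processors at distance $D$ are then $O(1+D/r)$ hops apart.

\emph{Messages.} In a slot of $6r$ rounds, a processor can signal to a home within distance $3r$ by standing on it at the middle of the slot. Listeners read their counts only at that moment. We use the pairs of slots, random channels and majority rule of Lemma \ref{lem:broadcast}, now with $L^3$ channels. An attempt works for a listener if the $O(L)$ processors within distance $3r$ of its home choose different channels, which has probability $1-O(1/L)$. Each processor serves its $O(L)$ nearby homes in turn and includes its offset in each message. So w.h.p.\ $L^{O(1)}r$ rounds suffice for every processor to send $L^{O(1)}$ bits to each nearby home.

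\emph{Counting.} Let $R=\lceil L/\epsilon\rceil r$. By the assumption on $n$, balls of radius $O(R)$ do not wrap around the torus. Each processor becomes a hub with probability $L(r/R)^2$. W.h.p.\ every ball of radius $R$ contains a hub, and every ball of radius $O(R)$ contains $O(L^2)$ hubs. So all hubs can simultaneously grow breadth-first trees of depth $O(R/r)$ that cover the processors within distance $2R$. Each processor learns its offset from the hub along the way.

Assign each home to its nearest processor, breaking ties by a fixed order on offsets. From its map, a processor knows which homes are assigned to it. It reports how many of their residents live within distance $R$ of the hub, and these numbers are summed up the tree. The hub learns the exact population of its ball of radius $R$ and divides by $2R^2+2R+1$. The estimate is sent down the tree and on to all nearby homes. This takes $L^{O(1)}R$ rounds. Since $dR^2=\Omega(L^3/\epsilon^2)$, a Chernoff bound shows that w.h.p.\ every ball of radius $R$ yields a $(1\pm\epsilon)$ estimate.
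\end{proof}

\end{document}
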